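# Global Newton Star: The Hessian at the Optimum Gives the Rate $k^{-27/10}$, and No Better

Claude

*Autonomous unpublished manuscript*

## Abstract

The FedNL methods of Safaryan et al. (2021) spend their communication on learning the Hessian at the optimum. We determine how much this matrix can help far from the optimum. We give it to the server for free. In every round, the server also receives a gradient, a compressed Hessian, and an approximate leading eigenvector of the current Hessian.

For convex functions with Lipschitz Hessian, we prove that the best dimension-free rate of a deterministic method in this model is $\Theta(k^{-27/10})$, with no logarithmic gap. For strongly convex functions, reaching the region of local quadratic convergence takes $\Theta((L_*R/\mu)^{10/27})$ rounds.

The lower bound comes from a convex chain whose links soften as they are solved. The matching method, Global Newton Star (GNS), searches for points of low curvature. A randomized version of GNS needs only values and gradients, at the price of one logarithm.

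## 1 Introduction

We study the federated problem

$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}$$

where device $i$ holds the loss $f_i$ and a server coordinates the training. Throughout, $x^*$ is a minimizer, $\mathbf H^*:=\nabla^2f(x^*)$, $L_*$ is the Lipschitz constant of the Hessian in the spectral norm, and $R\ge\|x^0-x^*\|$.

### 1.1 Hessian learning

Newton's method needs $d^2$ numbers from each device per round. Islamov et al. (2021) observed that, locally, a single matrix suffices. Their Newton Star iteration

$$x^{k+1}=x^k-(\mathbf H^*)^{-1}\nabla f(x^k)$$

converges quadratically and communicates only gradients. Since $\mathbf H^*$ is unknown, practical methods learn it from compressed messages.

### 1.2 Towards global guarantees

For $\mu$-strongly convex $f$, these fast rates hold within distance of order $\mu/L_*$ from $x^*$, or less. The global convex rates are much slower. They are $O(k^{-1})$ for FedNL-CR and $O(k^{-2})$ for the method of Bergou et al. (2026), with constants that grow as compression gets stronger. This may be because learning takes time, or because $\mathbf H^*$ is of limited use away from $x^*$.

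### 1.3 The question

To separate the two causes, we remove the first.

> *If Hessian learning were free, immediate and exact, how fast could a method converge from an arbitrary starting point?*

We answer this question up to a constant factor, in the oracle model of Section 3.1.

## 2 Contributions

### 2.1 The Newton Triangle of Safaryan et al. (2021)

FedNL updates a Hessian estimate by $\mathbf H\leftarrow\mathbf H+\alpha\,\mathcal C(\nabla^2f(x)-\mathbf H)$. Its contractive compressors form the class $\mathbb C(\delta)$, defined by

$$\|\mathcal C(\mathbf M)\|_F\le\|\mathbf M\|_F,\qquad \|\mathcal C(\mathbf M)-\mathbf M\|_F^2\le(1-\delta)\|\mathbf M\|_F^2 .$$

Top-$d$ and Rank-1 have $\delta=1/d$.

The authors place FedNL inside a triangle with three vertices. Newton Zero uses $\nabla^2f(x^0)$, Newton Star uses $\mathbf H^*$, and Newton uses the current Hessian. For Newton Star they prove

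$$\|x^{k+1}-x^*\|\le\frac{L_*}{2\mu}\|x^k-x^*\|^2 ,\tag{2}$$

so the last two vertices are equally fast locally.

### 2.2 Issues with the known tools

The classical hard function for gradient methods is a quadratic, which is solved in one step once $\mathbf H^*$ is known. Raising it to the power $3/2$ makes $\mathbf H^*=0$, but yields only the lower bound $k^{-3}$. In the other direction, using $\mathbf H^*$ as a preconditioner for the accelerated gradient method guarantees only $k^{-2}$. Neither exponent is the right one.

### 2.3 Our results

- **Lower bound.** No deterministic method in our model beats $k^{-27/10}$, even if it knows both $\nabla^2f(x^0)$ and $\mathbf H^*$ (Theorem 3.3).
- **Matching method.** GNS attains this rate, with no dependence on $d$ or $\|\mathbf H^*\|$ (Theorem 4.1).
- **Extensions.** Section 5 treats strong convexity, methods that use only values and gradients, and the Newton Zero vertex.

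**Table 1.** The Newton Triangle from a global point of view.

| Vertex | Exact Hessians available | Optimal convex rate | Source |
|---|---|---|---|
| Newton Zero | at $x^0$ | $L_*R^3/k^{2}$ | Proposition 5.3 |
| **Newton Star** | at $x^*$ (and $x^0$) | $\boldsymbol{L_*R^3/k^{27/10}}$ | **Theorems 3.3 and 4.1** |
| Newton | at every query | $L_*R^3/k^{7/2}$ | known, see Appendix A |

By the lazy Hessian result of Zhang et al. (2026), polylogarithmically many Hessians at points chosen by the method give the rate $\widetilde O(k^{-3})$. Globally, the target of Hessian learning is therefore polynomially less useful than a few Hessians taken along the way.

## 3 The Lower Bound

### 3.1 Star methods

**Assumption 3.1.** The function $f$ is convex, $\|\nabla^2f(x)-\nabla^2f(y)\|\le L_*\|x-y\|$ for all $x,y$, and $f$ has a minimizer $x^*$ with $\|x^0-x^*\|\le R$. We take $x^0=0$.

**Definition 3.2 (Star methods).** Fix $\nu\in[1/3,1)$. A *star method* is a deterministic algorithm that is given $L_*$, $R$, $\nabla^2f(x^0)$ and $\mathbf H^*$. In each round it chooses $x\in\mathbb R^d$ and $\lambda>0$, and receives:

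- **(a)** the value $f(x)$ and the gradient $\nabla f(x)$;
- **(b)** a FedNL message $\mathcal C(\nabla^2f(x)-\mathbf H)$, where $\mathcal C\in\mathbb C(1/d)$ may change between rounds and $\mathbf H$ is the FedNL estimate started at $\nabla^2f(x^0)$;
- **(c)** a *curvature direction*, that is, a vector $v\ne0$ with
$$\frac{v^\top\nabla^2f(x)v}{v^\top(\mathbf H^*+\lambda\mathbf I)v}\ \ge\ \nu\max_{w\ne0}\frac{w^\top\nabla^2f(x)w}{w^\top(\mathbf H^*+\lambda\mathbf I)w}.$$

After $k$ rounds it outputs a point $\hat x$. Its guarantee must hold for all admissible replies.

Reply (c) is an approximate Rank-1 compression of the preconditioned Hessian. Every deterministic gradient method that knows $\mathbf H^*$ is a star method, since it may ignore (b) and (c). In the lower bound all devices hold the same loss, so their individual messages add nothing.

### 3.2 A chain that softens

Let $V_j\subset\mathbb R^N$ be the span of the first $j$ coordinate vectors. Define the symmetric tridiagonal matrix $\mathbf A$ by

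$$w^\top\mathbf Aw=\frac14\sum_{i=1}^N(w_i-w_{i-1})^2,\qquad w_0:=0 .$$

We call a $C^2$ function $\phi$ a *chain* if, for every $1\le j<N$ and every $y\in V_j$ in its domain, there is $\gamma\ge0$ such that

$$\nabla\phi(y)\in V_{j+1},\qquad \nabla^2\phi(y)w=\gamma\mathbf Aw\quad\text{for all }w\perp V_{j+2}.$$

With $y^*=a\mathbf 1$, the classical example is $q(y)=\frac12(y-y^*)^\top\mathbf A(y-y^*)$. We use

$$g(y)=\tfrac12\,(y-y^*)^\top\big(\mathbf A^{-1}+\operatorname{Diag}y\big)^{-1}(y-y^*).\tag{3}$$

On undiscovered coordinates $y_i=0$, and $g$ is as stiff as $q$. Near $y^*$, its curvature is only $O(1/a)$. Curvature of this size can be erased by changing function values by $O(a^{-3})$, while keeping the Hessian $O(1)$-Lipschitz.

A method stays at height of order $a^2/N$ above the minimum until it has discovered the whole chain. The change is therefore invisible when $a^5=N$.

### 3.3 Lower complexity bound

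**Theorem 3.3.** There is $c>0$, depending only on $\nu$, with the following property. Let $k\ge1$ and $0<\mu\le cL_*Rk^{-27/10}$. In some dimension $d=O(k)$, for every star method there are a $\mu$-strongly convex $f$ satisfying Assumption 3.1, with

$$\nabla^2f(x^0)=\nabla^2f(x^*)=\mu\mathbf I,$$

and admissible replies such that after $k$ rounds

$$\|\hat x-x^*\|^2\ge\frac{R^2}2,\qquad f(\hat x)-f(x^*)\ge\frac{\mu R^2}4 .$$

The theorem has two consequences.

- The largest permitted $\mu$ gives the error $\frac c4L_*R^3k^{-27/10}$.
- Locally, FedNL halves the squared distance in every round. Globally, the first halving can take order $(L_*R/\mu)^{10/27}$ rounds, although $\mathbf H^*$ is known and perfectly conditioned.

The proof combines the following lemmas.

**Lemma 3.4.** Let $N\ge5^5$, $a=N^{1/5}$, $y^*=a\mathbf 1$ and $\mu_N=1/(1024N^2)$. There is a convex chain $\phi$ on $\mathbb R^N$, whose Hessian is Lipschitz with an absolute constant, such that

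$$\nabla^2\phi(0)=\nabla^2\phi(y^*)=0,\qquad\nabla\phi(y^*)=-\mu_Ny^* .$$

**Lemma 3.5.** Choose an integer $\ell\ge1$ with $\frac{2\ell-1}{2\ell+1}\ge\nu$, and let $b=\ell+2$, $N\ge2(bk+1)$ and $d=2N$. Let $\phi$ be a convex chain on $\mathbb R^N$ with $\nabla^2\phi(0)=0$, and let $\mu\ge0$. Run a star method with $\mu\mathbf I$ in the role of both given matrices. Then there are $\mathbf U\in\mathbb R^{d\times N}$ with orthonormal columns and admissible replies for

$$f(x)=\phi(\mathbf U^\top x)+\tfrac\mu2\|x\|^2$$

such that $\mathbf U^\top\hat x\in V_{bk+1}$ after $k$ rounds.

## 4 Global Newton Star

### 4.1 Curvature repair

Rescale so that $L_*=1$ and $R=1/2$, and let $\mathcal B$ be the ball of radius $1/2$ around $x^0$. GNS works in stages. A stage starts from a point $\bar x\in\mathcal B$ with optimality gap at most $\Delta$ and curvature $O(h)$.

It first reduces the gap by a constant factor, using $O(\sqrt{h/\Delta})$ accelerated steps. This may multiply the curvature by a constant, a loss that would compound over the stages.

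The stage then repairs the curvature. We show that a point of low curvature lies within distance $s=\Delta^{1/3}/h$, and that each direction of high curvature lets us reduce the squared distance to it by $h^2$. Repair therefore costs $O(s^2/h^2)$ rounds. The two costs agree for

$$\beta=\Delta^{1/3},\qquad h=\Delta^{7/27},\qquad s=\frac\beta h,\qquad K=\sqrt{\frac h\Delta}=\frac{s^2}{h^2}=\Delta^{-10/27}.\tag{4}$$

### 4.2 The method

Inside a stage, **the origin is moved to $\bar x$**, and the inner product is

$$\langle u,v\rangle=u^\top(\mathbf I+\mathbf H^*/\beta)v .$$

Its norm is $|\cdot|$. Gradients and projections $\Pi$ refer to this inner product, and $|\nabla^2f(x)|:=\max_{|w|=1}w^\top\nabla^2f(x)w$. The stage minimizes the surrogate

$$F(y)=f(y)+\frac{s^3}8f(2y)+hf(4y)\quad\text{over}\quad Y=\{y:\ 4y\in\mathcal B,\ |4y|\le2\}.$$

The two extra terms keep $f$ small beyond $y$, which bounds the curvature at $y$.

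> **Algorithm 1: GNS (one stage)**
>
> 1. Set $y^0=0$.
> 2. For $i=0,1,\dots$, while $4^{-i}\ge s$, set $y^{i+1}=\mathrm{Run}(y^i,\,4^{-i},\,\lceil102K4^{-i}\rceil,\,12\cdot3^i)$ without repair. Call the last point $y^I$.
> 3. Return $\mathrm{Run}(y^I,\,s,\,\lceil1000K\rceil,\,60)$ with repair.
>
> **Run$(y,r,m,\kappa)$.** Let $Z=\{z\in Y:|z-y|\le r\}$, $T=\kappa m$ and $x_m=z_m=y$. For $j=m,\dots,T-1$, let $\tilde z_j=\mathrm{Repair}(z_j)$ if repair is on and $\tilde z_j=z_j$ otherwise, and set
> $$p_j=\tfrac{j-1}{j+1}x_j+\tfrac2{j+1}\tilde z_j,\qquad z_{j+1}=\Pi_Z\Big(\tilde z_j-\tfrac{jr^2}{\Delta m^2}\nabla F(p_j)\Big),\qquad x_{j+1}=\tfrac{j-1}{j+1}x_j+\tfrac2{j+1}z_{j+1}.$$
> Return $x_T$.
>
> **Repair$(z)$.** Get a curvature direction $v$ at $z$ with $\lambda=\beta$, and scale it to $|v|=h$. If $f(z\pm v)\le f(0)+120h^3$ for both signs, return $z$. Otherwise let $e$ be the normalized gradient of $f$ at a violating point, make the *move* $z\leftarrow\Pi_Z(z-he)$, and repeat.

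The first stage has $\Delta=1$. Its starting point minimizes, in the original coordinates, the model

$$f(0)+\nabla f(0)^\top x+\tfrac12x^\top(\mathbf H^*+\mathbf I)x\quad\text{over }\mathcal B.\tag{5}$$

Each later stage starts at the previous output, with $\Delta$ multiplied by $15/16$.

### 4.3 Global convergence theory

**Theorem 4.1.** Under Assumption 3.1, GNS finds $\hat x$ with $f(\hat x)-f(x^*)\le\varepsilon$ in

$$O\big(1+(L_*R^3/\varepsilon)^{10/27}\big)$$

rounds. The hidden constant is absolute.

GNS uses neither $\nabla^2f(x^0)$ nor reply (b). The theorem follows from the guarantee for one stage.

**Lemma 4.2.** Suppose $\bar x\in\mathcal B$, $f(\bar x)-f(x^*)\le\Delta\le1$ and $|\nabla^2f(\bar x)|\le800h$. Then Algorithm 1 takes $O(K)$ rounds and returns $x^+\in\mathcal B$ with

$$f(x^+)-f(x^*)\le\tfrac{15}{16}\Delta,\qquad|\nabla^2f(x^+)|\le750h .$$

## 5 Strong Convexity, Gradient-Only Methods and Newton Zero

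The proofs of the following extensions are in Appendix D.

### 5.1 Strong convexity

**Corollary 5.1.** For $\mu$-strongly convex $f$, with $\mu$ known and $L_*R/\mu$ large, the optimal dimension-free number of rounds in which a star method guarantees $\|\hat x-x^*\|\le\mu/L_*$ is $\Theta((L_*R/\mu)^{10/27})$.

From such a point, Newton Star converges quadratically by (2).

### 5.2 Values and gradients only

**Corollary 5.2.** Let Assumption 3.1 hold, let $\mathbf H^*$ be known, and let $Q=L_*R^3/\varepsilon\ge2$. Using only reply (a), accuracy $\varepsilon$ can be reached

1. with probability $1-p$ in $O(Q^{10/27}\log(dQ/p))$ rounds;
2. deterministically in $O(Q^{5/12})$ rounds.

Both methods solve (1) with $O(d)$ numbers per device and round, and need no similarity between the $f_i$.

### 5.3 Newton Zero

The last statement is routine. It shows that the gain over $k^{-2}$ is due to $\mathbf H^*$, and not to replies (b) and (c) alone.

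**Proposition 5.3.** If $\mathbf H^*$ is replaced by $\nabla^2f(x^0)$ throughout Definition 3.2, the optimal dimension-free rate is $\Theta(L_*R^3/k^2)$.

# Appendix

## A Comparison with Related Work

**Hessians at chosen points.** With a Hessian at every query, the optimal rate is $k^{-7/2}$. The lower bound is due to Arjevani et al. (2019). The upper bound is due to Monteiro and Svaiter (2013), with a logarithm removed by Carmon et al. (2022) and by Kovalev and Gasnikov (2022).

The closest line of work concerns lazy Hessians (Doikov et al., 2023; Chen et al., 2026). When a Hessian costs $m$ gradients, Zhang et al. (2026) obtain the nearly optimal cost $\widetilde O(m+m^{1/7}\varepsilon^{-2/7})$. The choice $m=\varepsilon^{-1/3}$ gives the rate quoted in Section 2.3. These methods know where each Hessian was taken. In our setting, that point is the unknown.

**Flat minima.** Gao and Yu (2026) note that a vanishing Hessian at the optimum lets hypergradient descent beat $1/k$. We know of no earlier minimax rate for a known or vanishing $\mathbf H^*$.

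**Borrowed tools.**

- The quadratic chain and the resisting oracle come from Nemirovski and Yudin (1983) and Nesterov (2004). Worst-case compressors appear in the lower bounds of Huang et al. (2022).
- Run is an accelerated scheme of the type of Auslender and Teboulle (2006). A repair move is a relaxation step (Motzkin and Schoenberg, 1954).
- Our shrinking balls play the role of the accumulative regularization of Lan et al. (2023).
- Nesterov (2021) uses convexity to control higher derivatives, in the same spirit as Lemma C.1.
- The power method with a random start was analyzed by Kuczyński and Woźniakowski (1992).

To our knowledge, the function (3), curvature repair and the exponent $27/10$ are new.

## B Proofs of Results from Section 3

### B.1 Auxiliary lemma

Let $\chi$ be the convolution of $\max\{t,0\}$ with a smooth even probability density supported on $[-1,1]$. Then $\chi$ is convex, $0\le\chi'\le1$, and $\chi(t)\ge\max\{t,0\}$, with equality for $|t|\ge1$. For $\tau>0$, define the smooth maximum

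$$M_\tau(u,v)=v+\tau\chi\big((u-v)/\tau\big).$$

**Lemma B.1.** Let $u,v$ be smooth convex functions and $\psi=u-v$.

1. $M_\tau(u,v)$ is convex and at least $\max\{u,v\}$, with equality where $|\psi|\ge\tau$.
2. If $u$ and $v$ are chains, so is $M_\tau(u,v)$.
3. The third derivative of $M_\tau(u,v)$ is a convex combination of those of $u$ and $v$, plus a term that vanishes where $|\psi|\ge\tau$ and has norm
$$O\big(\|\nabla\psi\|\,\|\nabla^2\psi\|/\tau+\|\nabla\psi\|^3/\tau^2\big).$$

*Proof.* The gradient is $\chi'\nabla u+(1-\chi')\nabla v$, and the Hessian is

$$\chi'\nabla^2u+(1-\chi')\nabla^2v+\tau^{-1}\chi''\,\nabla\psi\nabla\psi^\top .$$

Together with the properties of $\chi$, this gives the first two claims. Differentiating once more gives the third. ∎

We also use the standard fact that a nonnegative function $u$ on $\mathbb R^N$ with $\|\nabla^2u\|\le C$ satisfies

$$\|\nabla u\|^2\le2Cu.\tag{6}$$

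Finally, the definition of $\mathbf A$ and the Cauchy–Schwarz inequality give

$$0\prec\mathbf A\preceq\mathbf I,\qquad\mathbf A\mathbf 1=\tfrac14e_1,\qquad\|\mathbf A\|_F^2\le\tfrac38N,\qquad w_i^2\le4N\,w^\top\mathbf Aw .\tag{7}$$

### B.2 Proof of Theorem 3.3

Let $N=\max\{2(bk+1),5^5\}$, and take $\phi$ from Lemma 3.4. Note that $\|y^*\|=N^{7/10}$. Put $\rho=\|y^*\|/R$, and replace $\phi$ by

$$y\mapsto\frac{\mu}{\mu_N\rho^2}\,\phi(\rho y).$$

This is again a convex chain. Its Hessian has Lipschitz constant $O(\mu\rho/\mu_N)=O(N^{27/10}\mu/R)$, which is at most $L_*$ if $c$ is small enough.

Apply Lemma 3.5. For every $\mathbf U$, the function $f$ is $\mu$-strongly convex, its gradient vanishes at $x^*=\mathbf Uy^*/\rho$, and its Hessians at $0$ and $x^*$ equal $\mu\mathbf I$. So the method was given the correct matrices, and $\|x^*\|=R$.

All coordinates of $\mathbf U^\top x^*$ equal $R/\sqrt N$, while at least half of those of $\mathbf U^\top\hat x$ vanish. Hence $\|\hat x-x^*\|^2\ge R^2/2$. Strong convexity gives the bound on the gap. ∎

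### B.3 Proof of Lemma 3.4

All constants in $O(\cdot)$ below are absolute. Put

$$\eta=\mu_N\|y^*\|^2=\frac{a^2}{1024N}=\frac{a^{-3}}{1024}.$$

**Step 1: the function $g$.** On $\Omega=\{y:y_i>-1/2\text{ for all }i\}$, define

$$\mathbf W=(\mathbf A^{-1}+\operatorname{Diag}y)^{-1},\qquad\theta=\mathbf W(y-y^*),\qquad\mathbf E=\mathbf I-\operatorname{Diag}\theta .$$

Since $\mathbf A^{-1}\succeq\mathbf I$, we have $0\prec\mathbf W\preceq2\mathbf A$. Therefore

$$0\le g\le2q,\qquad\|\theta\|^2\le\theta^\top\mathbf A^{-1}\theta\le2\theta^\top\mathbf W^{-1}\theta=4g .\tag{8}$$

The derivatives of $\mathbf W$ and $\theta$ in a direction $w$ are $-\mathbf W(\operatorname{Diag}w)\mathbf W$ and $\mathbf W\mathbf Ew$. With $\odot$ denoting the entrywise product, it follows that

$$\nabla g=\theta-\tfrac12\theta\odot\theta,\qquad\nabla^2g=\mathbf E\mathbf W\mathbf E\succeq0 .\tag{9}$$

Thus $g$ is convex. By these formulas and $\|\operatorname{Diag}w\|\le\|w\|$, its first three derivatives are $O(1)$ wherever $q=O(1)$.

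The definition of $\theta$ can be rewritten as

$$\mathbf A^{-1}\theta=y-y\odot\theta-y^* .\tag{10}$$

Let $y\in V_j$. By (10) and (7), $\theta\in V_{j+1}$, so $\nabla g(y)\in V_{j+1}$. If $w\perp V_{j+2}$, then $\mathbf Aw\perp V_{j+1}$. Hence $(\mathbf A^{-1}+\operatorname{Diag}y)\mathbf Aw=w$, and $\mathbf E$ fixes both $w$ and $\mathbf Aw$. This gives $\nabla^2g(y)w=\mathbf Aw$, so $g$ is a chain.

**Step 2: low points have low curvature.** Suppose $y\in\Omega$ and $g(y)\le4\eta$. By (8), $|\theta_i|\le1/8$. Applying the last bound in (7) to the vector (10) gives

$$\big((1-\theta_i)y_i-a\big)^2\le16Ng\le a^2/16 .$$

Consequently

$$\tfrac23a\le y_i\le\tfrac32a\quad\text{for all }i.\tag{11}$$

Thus $\|\mathbf W\|\le\frac3{2a}$ and $\|\theta\|^2\le2g\|\mathbf W\|=O(a^{-4})$. By (9),

$$\|\nabla g(y)\|=O(\eta^{2/3}),\qquad\|\nabla^2g(y)\|=O(\eta^{1/3}).\tag{12}$$

Also $\mathbf W\succeq\mathbf A/(1+\frac32a)$, so $q(y)\le4(1+\frac32a)\eta<1/3$.

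**Step 3: extension to $\mathbb R^N$.** The function

$$P(y)=3q(y)+\sum_i\chi(-1-24y_i)$$

is a nonnegative convex chain. Its second and third derivatives are $O(1)$, because the sum is separable. Outside $\Omega$ we have $P\ge11$. Define

$$G=M_1(g,P-2)\ \text{ on }\Omega,\qquad G=P-2\ \text{ on }\{P>9\}.$$

These two open sets cover $\mathbb R^N$. The definitions agree on the overlap, since there $P-2-g\ge P/3-2>1$. Hence $G$ is a smooth nonnegative convex chain.

On $\{P\le9\}$, the first three derivatives of $g$ and $P$ are $O(1)$, by Step 1 and (6). So the second and third derivatives of $G$ are $O(1)$ everywhere.

**Step 4: erasing the Hessian at $0$.** Since $a\ge5$, we have $P(0)=3a^2/8>9$. The tangent plane of $G$ at $0$, raised by 2, is therefore

$$l(y)=\tfrac{3a}8(a-2y_1).$$

Let $\Phi=M_1(G,l)$. This is a convex chain, and it equals $l$ near $0$. Where $|G-l|\le1$, inequality (6) applied to $G-l+2$ gives $\|\nabla(G-l)\|=O(1)$. By Lemma B.1, the third derivative of $\Phi$ is $O(1)$.

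Let $S=\{\Phi\le4\eta\}$. A point of $S$ has $G\le4\eta$, so it lies in $\Omega$ and has $g\le4\eta$. By Step 2, it satisfies (11), $P<1$ and $l\le-a^2/8<-1$. Hence $\Phi=g$ in a neighborhood of $S$, and (12) holds for $\Phi$ on $S$. Direct substitution also gives $\Phi(y^*)=0$.

**Step 5: erasing the Hessian at $y^*$.** Put $t(y)=\mu_N(y^*)^\top(y-y^*)$ and

$$\phi=M_\eta(\Phi,\ 2\eta-t).$$

Near $y^*$ we have $\phi=2\eta-t$, which gives the required gradient and Hessian there.

By (11), $S$ is compact and $|t|\le\eta/2$ on $S$. The convex function $\Phi+t$ vanishes at $y^*$ and is at least $3.5\eta$ on the boundary of $S$. It is therefore at least $3.5\eta$ outside $S$, and so $\phi=\Phi$ outside $S$.

By (11) again, $S$ does not meet $V_{N-1}$. Thus $\phi$ is a convex chain with $\nabla^2\phi(0)=0$.

On $S$, we combine Lemma B.1 with (12) and $\|\nabla t\|\le\eta$. The extra term in the third derivative is $O(\eta^{2/3}\eta^{1/3}/\eta+\eta^2/\eta^2)=O(1)$. ∎

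### B.4 Proof of Lemma 3.5

Fix the first column of $\mathbf U$ arbitrarily. After each query, fix $b$ more orthonormal columns, orthogonal to all queries so far. After the output, fix the remaining columns orthogonal to all queries and to $\hat x$. This is possible because $d\ge N+k+1$, and it gives $\mathbf U^\top\hat x\in V_{bk+1}$.

It remains to give replies that depend only on columns already fixed. Suppose $j$ columns were fixed before the query $x$. Then $y=\mathbf U^\top x$ lies in $V_j$ and is determined. By the chain property, reply (a) involves only the first $j+1$ columns.

Let $\mathbf M=\nabla^2\phi(y)$, and let $\mathbf B$ be its leading block of order $j+b<N$. The rows and columns of $\mathbf M$ with index at least $j+3$ are those of $\gamma\mathbf A$.

**Reply (b).** By induction, $\mathbf H=\mu\mathbf I+\mathbf U\widetilde{\mathbf H}\mathbf U^\top$, with $\widetilde{\mathbf H}$ supported on the leading block of order $j$. Return the leading block of order $j+b$ of $\mathbf M-\widetilde{\mathbf H}$, conjugated by $\mathbf U$.

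The kept part contains a diagonal entry $\gamma/2$. The discarded part has squared Frobenius norm at most $\frac38N\gamma^2$. So at least a fraction $1/(1+\frac32N)\ge1/d$ of the squared norm is kept, as $\mathbb C(1/d)$ requires.

**Reply (c).** Testing $\mathbf B$ on a vector of alternating signs on the $\ell$ coordinates $j+3,\dots,j+b$ gives $\|\mathbf B\|\ge\gamma(1-\frac1{2\ell})$.

Let $w$ be a unit leading eigenvector of $\mathbf M$. Some index $i$ in the same range has $|w_iw_{i+1}|\le1/\ell$. The only entry of $\mathbf M$ linking coordinates up to $i$ with later ones is $\mathbf M_{i,i+1}=-\gamma/4$. Hence

$$\|\mathbf M\|\le\max\{\|\mathbf B\|,\gamma\}+\frac\gamma{2\ell}\le\frac{2\ell+1}{2\ell-1}\|\mathbf B\| .$$

Thus $\|\mathbf B\|+\mu\ge\nu(\|\mathbf M\|+\mu)$. A leading eigenvector of $\mathbf B$, mapped by $\mathbf U$, is therefore admissible. ∎

## C Proofs of Results from Section 4

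### C.1 Auxiliary lemma

Since $|w|\ge\|w\|$, the Hessian remains 1-Lipschitz in the norm of a stage. Hence

$$\big|f(z+w)+f(z-w)-2f(z)-w^\top\nabla^2f(z)w\big|\le\tfrac13|w|^3 .\tag{13}$$

**Lemma C.1.** Let $0<\sigma\le1$ and $u=(1-\sigma)y+\sigma z$. Suppose the Jensen gap $(1-\sigma)f(y)+\sigma f(z)-f(u)$ is at most $J>0$. Then

$$|\nabla^2f(u)|\le\frac{|\nabla^2f(z)|}\sigma+3\Big(\frac J{\sigma^4}\Big)^{1/3}.$$

*Proof.* By convexity, $f(u\pm w)\le(1-\sigma)f(y)+\sigma f(z\pm w/\sigma)$. Add the two inequalities, and apply (13) at $u$ and at $z$:

$$w^\top\nabla^2f(u)w\le\frac1\sigma w^\top\nabla^2f(z)w+2J+\frac{2|w|^3}{3\sigma^2}.$$

Now take $|w|=(J\sigma^2)^{1/3}$ and divide by $|w|^2$. ∎

### C.2 Proof of Theorem 4.1

On $\mathcal B$ we have $\mathbf H^*-\mathbf I\preceq\nabla^2f\preceq\mathbf H^*+\mathbf I$. So the model (5) lies between $f(x)$ and $f(x)+\|x\|^2$, and its minimizer has gap at most $1/4$. That point also has $|\nabla^2f|\le1$ in the norm of the first stage. Thus Lemma 4.2 applies with $\Delta=1$.

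When $\Delta$ is multiplied by $15/16$, the vector norm $|\cdot|$ can only grow, so the norm of a fixed Hessian can only shrink. The new value $h'$ satisfies $800h'\ge750h$. Hence Lemma 4.2 applies to every stage.

The costs $O(\Delta^{-10/27})$ form a geometric series. After rescaling, the target gap is $\varepsilon/(8L_*R^3)$, which gives the claim. ∎

### C.3 Proof of Lemma 4.2

Adding a constant to $f$ does not affect the algorithm, so assume $f(x^*)=0$. Then $0\le f\le F$. Steps 1–5 use only the definitions $\beta=\Delta^{1/3}$, $s=\beta/h$, $K=\sqrt{h/\Delta}$ and the inequalities

$$\Delta\le h^3\le1,\qquad s^{12}\le h,\qquad Ks\ge1,\qquad Kh\ge1 .\tag{14}$$

**Step 1: geometry.** Let $w=\bar x-x^*$, so $\|w\|\le1$. Convexity and Taylor's formula give

$$\beta\Delta\ge f(x^*+\beta w)\ge\tfrac{\beta^2}2w^\top\mathbf H^*w-\tfrac{\beta^3}6 .$$

Thus $w^\top\mathbf H^*w\le3\beta$ and $|w|\le2$.

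In the coordinates of the stage, $Y$ is therefore a convex subset of $\mathcal B$ of diameter at most 1 that contains $0$ and $y^\circ:=x^*/4$. By convexity,

$$F(0)\le3\Delta,\qquad F(y^\circ)\le\tfrac34\Delta+\tfrac1{16}\Delta=\tfrac{13}{16}\Delta .$$

Since $|\nabla^2f(x^*)|\le\beta$, we have $|\nabla^2f(z)|\le5$ whenever $|z|\le2$. Lemma C.1 with $z=x^*$, $y=0$, $\sigma=1/4$ and $J=3\Delta/4$ gives

$$|\nabla^2f(y^\circ)|\le22\beta.\tag{15}$$

**Step 2: $F$ is smooth near a sublevel set.** Let $y\in Y$ and $F(y)\le4\Delta$. Then $f(2y)\le32h^3$ and $f(4y)\le4\Delta/h=4s^3h^2$. Apply Lemma C.1 twice with $z=0$ and $\sigma=1/2$:

$$|\nabla^2f(y)|\le1620h,\qquad|\nabla^2f(2y)|\le1600h+11sh^{2/3}.$$

By (14), $s^4h^{2/3}\le h$, so $|\nabla^2F(y)|\le(1620+806+80)h$. The Hessian of $F$ is 66-Lipschitz. Therefore

$$|\nabla^2F|\le2600h\quad\text{within distance }h\text{ of }\{y\in Y:F(y)\le4\Delta\}.\tag{16}$$

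**Step 3: one run.** Consider $\mathrm{Run}(y,r,m,\kappa)$ with $y\in Y$, $F(y)\le3\Delta$, $m\ge102Kr$ and $\kappa\ge2$. Let $u\in Z$ satisfy $F(u)\le3\Delta$. Assume that every repair move reduces $|z-u|^2$ by at least $h^2$, and let $t_j$ be the number of moves at step $j$. We claim that

$$F(x_T)\le F(u)+\frac{8\Delta}{\kappa^2},\qquad\sum_j\Big(\tfrac12|z_{j+1}-\tilde z_j|^2+h^2t_j\Big)\le4\kappa^2r^2 .\tag{17}$$

Put $\Lambda=\Delta m^2/r^2$, so that $\Lambda/4\ge2600h$, and define

$$E_j=j(j-1)\big(F(x_j)-F(u)\big)+\Lambda|z_j-u|^2 .$$

All iterates lie in $Z$. Suppose $F(x_j)\le4\Delta$, as holds for $j=m$. Both $p_j$ and $x_{j+1}$ are within $4r/m\le h$ of $x_j$, so (16) holds on the segment between them. Let $l_j\le F$ be the linearization of $F$ at $p_j$. Then

$$j(j+1)F(x_{j+1})\le j(j-1)l_j(x_j)+2j\,l_j(z_{j+1})+\tfrac\Lambda2|z_{j+1}-\tilde z_j|^2 .$$

The point $z_{j+1}$ minimizes $2j\,l_j(z)+\Lambda|z-\tilde z_j|^2$ over $Z$. Hence

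$$2j\,l_j(z_{j+1})+\Lambda|z_{j+1}-\tilde z_j|^2\le2jF(u)+\Lambda|\tilde z_j-u|^2-\Lambda|z_{j+1}-u|^2 .$$

Combining these with $|\tilde z_j-u|^2\le|z_j-u|^2-h^2t_j$ yields

$$E_{j+1}+\tfrac\Lambda2|z_{j+1}-\tilde z_j|^2+\Lambda h^2t_j\le E_j .\tag{18}$$

In particular $E_{j+1}\le E_m$, which gives $F(x_{j+1})\le\max\{F(y),F(u)\}+\Delta\le4\Delta$. By induction, (18) holds for every $j$.

Since $E_m\le4\Delta m^2$ and $T(T-1)\ge T^2/2$, the first part of (17) follows. For the second, sum (18) and use $E_T\ge-3\Delta T^2$.

**Step 4: line 2 produces a small slope.** For $y\in Y$, let

$$\varphi_y(r)=\min\{F(z):z\in Y,\ |z-y|\le r\},\qquad D(y,r)=\frac{F(y)-\varphi_y(r)}r .$$

The function $\varphi_y$ is convex, so $D(y,r)$ is nonincreasing in $r$.

Put $r_i=4^{-i}$ and $\epsilon_i=9^{-i}\Delta/18$. Apply (17) to the successive runs, with $u$ a minimizer of $F$ over $Z$. This gives $F(y^{i+1})\le\varphi_{y^i}(r_i)+\epsilon_i$. The first run has $Z=Y$, and $\sum_i\epsilon_i\le\Delta/16$. Hence

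$$F(y^i)\le\tfrac78\Delta\quad\text{for }1\le i\le I,$$

which also verifies the hypothesis of Step 3 for each later run.

The ball of radius $r_{i+1}$ around $y^{i+1}$ lies in the ball of radius $r_i+r_{i+1}$ around $y^i$. By convexity of $\varphi_{y^i}$,

$$D(y^{i+1},r_{i+1})\le\frac{\epsilon_i+\varphi_{y^i}(r_i)-\varphi_{y^i}(r_i+r_{i+1})}{r_{i+1}}\le\frac{\epsilon_i}{r_{i+1}}+D(y^i,r_i).$$

Now $D(y^0,1)\le3\Delta$, $\sum_i\epsilon_i/r_{i+1}\le\frac25\Delta$ and $r_I<s$. Therefore

$$D(y^I,s)\le4\Delta.\tag{19}$$

For $i<I$ we have $Kr_i\ge Ks\ge1$, so run $i$ takes $O(K(3/4)^i)$ rounds. Line 2 thus takes $O(K)$ rounds.

**Step 5: a nearby point of low curvature.** Write $y=y^I$ and $u=(1-s)y+sy^\circ$. Then $u\in Y$, $|u-y|\le s$ and $F(u)\le\frac78\Delta$. By (19),

$$(1-s)F(y)+sF(y^\circ)-F(u)\le5s\Delta .$$

Since $F-f$ is convex, the Jensen gap of $f$ is no larger. Lemma C.1 and (15) give

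$$|\nabla^2f(u)|\le\frac{22\beta}s+3\Big(\frac{5\Delta}{s^3}\Big)^{1/3}\le28h .\tag{20}$$

By (13) and $f\ge0$, it follows that

$$f(u+w)\le2\Delta+112h^3+\tfrac83h^3<120h^3\quad\text{for }|w|\le2h.\tag{21}$$

**Step 6: repair moves approach $u$.** Suppose a test fails at $z+w$, where $w=\pm v$. Then $f(z+w)>120h^3$, so the gradient there is nonzero. By (21), $f(u+2he)<f(z+w)$.

Convexity now gives $\langle e,u+2he-z-w\rangle<0$, and hence $\langle e,z-u\rangle\ge h$. Since $u\in Z$, the move reduces $|z-u|^2$ by at least $h^2$.

So (17) applies to line 3, with this $u$, $r=s$ and $\kappa=60$. It shows that $f(x_T)\le F(x_T)\le\frac{15}{16}\Delta$. It also shows that there are $O(s^2/h^2)=O(K)$ moves. Each move and each accelerated step takes $O(1)$ rounds, so line 3 takes $O(K)$ rounds.

**Step 7: the output has low curvature.** The function

$$\Gamma(z)=\max_{|w|\le h}\big(f(z+w)+f(z-w)\big)$$

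is convex. By (13), it differs from $2f(z)+h^2|\nabla^2f(z)|$ by at most $h^3/3$. Of the curvature direction we use only the weaker property

$$v^\top\nabla^2f(z)v\ge\big(\tfrac13|\nabla^2f(z)|-h\big)|v|^2 .\tag{22}$$

At a point returned by Repair we have $f(z\pm v)\le121h^3$. By (13), $2f(z)+v^\top\nabla^2f(z)v\le243h^3$. With (22), this gives $\Gamma(\tilde z_j)\le733h^3$ for all $j$. Step 2 gives $\Gamma(y)\le1623h^3$.

Unrolling the recursion for $x_j$,

$$x_T=\omega y+\sum_j\omega_jz_{j+1},\qquad\omega=\frac{m(m-1)}{T(T-1)}\le\frac1{3600},\qquad\omega_j=\frac{2j}{T(T-1)}\le\frac2T ,$$

where the weights sum to one. Let $\tilde x=\omega y+\sum_j\omega_j\tilde z_j$. Convexity gives $\Gamma(\tilde x)\le734h^3$, so $|\nabla^2f(\tilde x)|\le735h$. By (17) and (4),

$$|x_T-\tilde x|^2\le\frac2T\sum_j|z_{j+1}-\tilde z_j|^2\le\frac{960s^2}m\le\frac{s^2}K=h^2 .$$

Therefore $|\nabla^2f(x_T)|\le736h$. Finally, $x_T\in Y\subset\mathcal B$. ∎

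## D Proofs of Results from Section 5

### D.1 Proof of Corollary 5.1

The lower bound is Theorem 3.3. For the upper bound, run GNS with radius $R_i=2^{-i}R$ and accuracy $\mu R_i^2/8$. By strong convexity, the output is within $R_{i+1}$ of $x^*$. Restart from it, until $R_i\le\mu/L_*$. The costs $O((L_*R_i/\mu)^{10/27})$ form a geometric series. ∎

### D.2 Proof of Corollary 5.2

**Part 1.** It suffices to produce vectors satisfying (22). In the inner product of the stage, let $\mathbf M$ be the Hessian operator at $z$ plus $h$ times the identity. Its spectrum lies in $[h,6]$. Any vector with Rayleigh quotient at least $|\mathbf M|/3$ satisfies (22).

Draw $\xi$ uniformly from the unit sphere. With probability at least $1-p'$, its component along a fixed leading eigenvector is at least $p'/\sqrt d$ in absolute value. Then, for a suitable $t=O(\log(2d/p'))$, at most a third of the squared norm of $\mathbf M^t\xi$ lies on eigenvalues below $\frac34|\mathbf M|$. The Rayleigh quotient of $\mathbf M^t\xi$ is thus at least $|\mathbf M|/2$.

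The difference $(\nabla f(z+\rho w)-\nabla f(z))/\rho$ gives a Hessian-vector product with error at most $\rho|w|^2/2$. Since $|\mathbf M|\le6$ and $|\mathbf M^t\xi|\ge h^t$, we can fix $\rho$ in advance so that the computed vector has Rayleigh quotient at least $|\mathbf M|/3$.

As long as (22) holds, GNS requests $O(Q^{10/27})$ directions. Take $p'$ equal to $p$ divided by this bound, and apply the union bound.

**Part 2.** Use $h=\Delta^{1/6}$, so that $s=h$ and $K=\Delta^{-5/12}$. Omit line 3 and return $y^I$. Conditions (14) still hold, so Steps 1–5 of Section C.3 apply. They give a gap of at most $\frac78\Delta$ at $y^I$ and, by (20),

$$|\nabla^2f(y^I)|\le28h+s=29h .$$

The stages can now be combined as in Section C.2. ∎

### D.3 Proof of Proposition 5.3

**Upper bound.** Normalize as in Section 4, and write $\mathbf H^0=\nabla^2f(x^0)$. Minimize (5) with $\mathbf H^0$ in place of $\mathbf H^*$. As before, the resulting point $\bar x$ has gap at most 1.

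Let $w=\bar x-x^*$. Step 1 of Section C.3 with $\Delta=1$ gives $w^\top\mathbf H^*w\le3$, and hence $w^\top(\mathbf H^0+\mathbf I)w\le5$. On $\mathcal B$ we have $\nabla^2f\preceq\mathbf H^0+\mathbf I$. The accelerated projected gradient method on $\mathcal B$, in the norm of this matrix, therefore has error $O(k^{-2})$.

**Lower bound.** Let $N=2(bk+1)$, $y^*=N^{-1/2}\mathbf 1+4e_1$ and

$$\phi(y)=M_1\big(\tfrac12y^\top\mathbf Ay,\ 2\big)-y^\top\mathbf Ay^* .$$

Since $\mathbf Ay^*\in V_2$, Lemma B.1 and (6) show that $\phi$ is a convex chain with $O(1)$-Lipschitz Hessian. It is affine near $0$.

We have $\|y^*\|\le5$ and $\frac12(y^*)^\top\mathbf Ay^*\ge4$, so the smooth maximum equals its first argument at $y^*$. Therefore

$$\phi(y)-\phi(y^*)\ge\tfrac12(y-y^*)^\top\mathbf A(y-y^*)\quad\text{for all }y.$$

By (7), the right side is at least $1/(8N^2)$ when $y_N=0$. Rescaling and applying Lemma 3.5 with $\mu=0$ completes the proof. ∎

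## E Limitations

- The lower bound is for deterministic methods and worst-case admissible replies, in dimension proportional to $k$. It does not cover randomized methods, exact eigenvectors ($\nu=1$), methods tailored to one particular compressor, or devices that solve local subproblems.
- The bounds match in the model of Definition 3.2. With values and gradients alone, we show only that the optimal deterministic exponent lies between $12/5$ and $27/10$, and that randomization achieves $27/10$ up to a logarithm.
- Like Newton Star, GNS needs $\mathbf H^*$, and its constants are large. Its purpose is to mark the limit of what learning this matrix can achieve, and we report no experiments.
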